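# On the SAC-SBL Algorithm for Anomaly Detection: An Admissible Improvement That Attains the Detection Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision rule for visual anomaly detection should miss few anomalies while controlling the false discovery rate (FDR) under unknown dependence among images or pixels. Ma et al. (2025b) proved that their stochastic betting-like (SBL) rule controls the FDR and never has a larger false positive rate (FPR) than its deterministic predecessor. Recent e-value procedures improve SBL further. We first show that these rules share a limitation. In a sparse model with sparsity exponent $\beta$ and signal exponent $r$, every symmetric e-value procedure applied to the SBL statistics $\delta p_i^{-\gamma}$ has asymptotic expected FPR at least $1-\alpha$ when $r<\beta/\gamma$. We then construct an explicit clipped betting-like (CBL) rule. It controls the FDR at level $\alpha$ under arbitrary dependence and keeps every SBL rejection, for every input and every draw of the randomization. Its FPR tends to zero whenever $r>\beta$, which is the optimal boundary. If $\gamma\le1-2\alpha$, it is also admissible, at every sample size, among all randomized rules that control the FDR for arbitrarily dependent p-values.

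## 1 Introduction

An anomaly detector consists of a score function and a rule that turns scores into decisions. Ma et al. (2025a) treated the second step as multiple testing, pairing a strong anomaly constraint (SAC) network with a betting-like (BL) rule. Ma et al. (2025b) then randomized BL to obtain SBL. Their main results, Theorems 4.4 and 4.5, state that SBL controls the FDR, keeps all BL rejections, and can have a strictly smaller FPR.

SBL coincides with the U-eBH procedure of Xu and Ramdas (2023), a randomized form of e-BH (Wang and Ramdas, 2022), applied to the e-values $\delta p_i^{-\gamma}$. Stronger e-value procedures are now known. Closure (Xu et al., 2025) and anchoring (Ramdas, 2026) improve e-BH. Bai and Ramdas (2026) give a rule RU-eBH that contains U-eBH, and a rule RC-eBH that contains RU-eBH; see also Bose and Bartroff (2026). The optimality of these two rules is relative to a fixed family of constraints. Sun and Wang (2026) develop an admissibility theory for procedures whose inputs are e-values, and note that it does not cover procedures based on p-values. This leaves the following question.

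> *How far can the FPR of SBL be reduced without giving up any of its rejections or its FDR guarantee?*

We answer it by working with the p-values directly. Our contributions are as follows.

1. We prove that no symmetric e-value procedure applied to the SBL statistics reaches the optimal detection boundary. Enlarging RU-eBH or RC-eBH by a symmetric valid p-value rule does not reach it either.
2. We construct the CBL rule, which is valid under arbitrary dependence, contains SBL, and reaches that boundary. It also contains the Benjamini–Hochberg (BH) procedure at a level that is asymptotically optimal up to an explicit constant factor.
3. We prove that CBL is admissible among all valid randomized p-value rules when $\gamma\le1-2\alpha$. At $\alpha=0.05$ this covers $\gamma\le0.9$. We know of no earlier explicit admissible improvement of a step-up rule for arbitrarily dependent p-values.

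Several ideas come from earlier work. Giving each possible null set its own budget is the e-closure principle of Xu et al. (2025), and spending unused budget underlies Ramdas (2026). Assigning a charge to each hypothesis and realizing the charges by nested random sets follows Bai and Ramdas (2026). Duality and complete mixability were used to prove admissibility of global tests by Vovk et al. (2022), whose approach Lemmas A.3 and A.4 adapt.

## 2 Background

Let $X_1,\dots,X_n$ be the testing examples, with $n\ge2$. The $i$-th null hypothesis says that $X_i$ follows the distribution of normal data. Let $\mathcal H_0$ and $\mathcal H_1$ index the normal and anomalous examples. Given $N$ normal calibration examples, the empirical p-values are
$$p_i=\frac{1+\#\{j\le N:\mathrm{score}(X_j^{cal})\ge \mathrm{score}(X_i)\}}{N+1}.\tag{1}$$
If $X_i$ is exchangeable with the calibration examples given the trained score, then $p_i$ is *superuniform*: $\mathbb P(p_i\le t)\le t$ for all $t\in[0,1]$. We use no other property of (1).

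For a rejection set $\mathcal R\subseteq[n]$ and a set $S\subseteq[n]$, write
$$\mathrm{FDP}_S(\mathcal R)=\frac{|\mathcal R\cap S|}{\max\{1,|\mathcal R|\}},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}_{\mathcal H_0}(\mathcal R),\qquad \mathrm{FPR}=\frac{|\mathcal H_1\setminus\mathcal R|}{|\mathcal H_1|}.$$
As in Ma et al. (2025b), normal data form the positive class, so the FPR is the fraction of anomalies that are missed. Fix $\alpha\in(0,1)$.

**Definition 2.1 (Valid rule).** A rule assigns a random set $\mathcal R$ to each $p\in(0,1]^n$, using independent randomization. It is *valid* if $\mathrm{FDR}\le\alpha$ for every $\mathcal H_0$ and every joint law of $p$ whose null coordinates are superuniform. It is *symmetric* if permuting the input permutes the law of the output accordingly.

We write $\mathbb P_p$ and $\mathbb E_p$ for probability and expectation at a fixed input $p$. The ordered p-values are $p_{(1)}\le\dots\le p_{(n)}$.

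**Definition 2.2 (SBL algorithm; Ma et al., 2025b).** Let $\gamma,\delta>0$ satisfy $\gamma+\delta\le1$, and let $\Lambda$ be uniform on $(0,1)$. SBL rejects the $k$ smallest p-values, where $k$ is the largest index with $\Lambda\le (k/n)\,\alpha\delta\,p_{(k)}^{-\gamma}$, and $k=0$ if there is none.

BL is obtained by setting $\Lambda=1$. The rule $\mathrm{BH}(\kappa)$ of Benjamini and Hochberg (1995) uses the condition $p_{(k)}\le\kappa k/n$ instead. An *e-value procedure* is a possibly randomized procedure on $[0,\infty)^n$ whose FDR is at most $\alpha$ whenever each null coordinate has mean at most one. The null statistics $e_i=\delta p_i^{-\gamma}$ have this property.

**Definition 2.3 (Admissibility).** A valid rule $\mathcal R$ is *admissible* if every valid rule $\mathcal R'$ with
$$\mathbb P_p(i\in\mathcal R')\ge\mathbb P_p(i\in\mathcal R)\quad\text{for all }i\text{ and }p$$
has equality for all $i$ and $p$.

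The competitor $\mathcal R'$ need not be symmetric or monotone. In particular, no valid rule can contain an admissible rule and reject more with positive probability at even one input.

## 3 Asymptotic FPR of the SAC-SBL algorithm and its refinements

**Definition 3.1 (Sparse model).** Let $\beta\in(0,1)$ and $r>0$. There are $n_1=\lfloor n^{1-\beta}\rfloor$ anomalies, the null p-values are superuniform, and for every $\varepsilon>0$,
$$\frac1{n_1}\sum_{i\in\mathcal H_1}\mathbb P\big(p_i\notin[n^{-r-\varepsilon},n^{-r+\varepsilon}]\big)\to0 .$$
The dependence is arbitrary.

This includes the generalized Gaussian-like location model of Ma et al. (2025b). There, null scores have a continuous survival function $\Psi$ with $-\log\Psi(t)\sim t^\tau/\tau$, and anomalous scores $Z_i$ are shifted by $(\tau r\log n)^{1/\tau}$. Hence $p_i=\Psi(Z_i)$ satisfies $-\log p_i/\log n\to r$ in probability.

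**Theorem 3.2.** *In the sparse model, $\liminf_n\mathbb E\,\mathrm{FPR}\ge1-\alpha$ in each of the following cases:*

1. *$r<\beta$, and the rule is symmetric and valid;*
2. *$r<\beta/\gamma$, and the rule applies a symmetric e-value procedure to $(\delta p_i^{-\gamma})_{i\le n}$.*

The proof is in Appendix A.1. The boundary $r=\beta$ is familiar from Arias-Castro and Chen (2017). Case 2 covers BL, SBL, mean closed e-BH, RU-eBH and RC-eBH on these statistics. It also shows that Theorem 3.2 of Ma et al. (2025b), which asserts a vanishing FPR for BL whenever $\beta<r<1$, fails when $r<\beta/\gamma$.

One might instead enlarge RU-eBH or RC-eBH using the p-values. RU-eBH maximizes the expected number of rejections subject to $\mathbb E_p\mathrm{FDP}_{\{i\}}(\mathcal R)\le\alpha e_i/n$ for all $i$ (Bai and Ramdas, 2026). It therefore satisfies
$$\mathbb P_p(\mathcal R\ne\emptyset)\ge\min\Big\{1,\frac\alpha n\sum_i e_i\Big\},\tag{2}$$
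since otherwise some probability could be moved from $\emptyset$ to a singleton. Every rule containing it also satisfies (2).

**Theorem 3.3.** *Let $\delta=1-\gamma$ and $\beta<r<\beta/\gamma$. Consider the sparse model with all anomalous p-values equal to $n^{-r}$. Every sequence of symmetric valid rules satisfying (2) has $\liminf_n\mathbb E\,\mathrm{FPR}\ge1-\alpha$.*

The proof is in Appendix A.2. To reach the optimal boundary, the budget left unused by SBL must therefore be spent differently.

## 4 Decreasing the FPR of the SAC-SBL algorithm

SBL leaves budget unused in two ways. First, when it rejects a few very small p-values, the remaining examples still carry e-values of at least $\delta$ that play no part in the decision. We move this budget to the smallest p-values. Second, when only $s<n$ examples are normal, each can receive a larger budget. We use this to raise small statistics to a floor that depends on $s$.

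**Definition 4.1 (Profile).** A *profile* is a continuous, strictly decreasing, strictly convex function $u:(0,1]\to(0,\infty)$ with $u(0+)=\infty$ and $\int_0^1\min\{u,n\}<\alpha$. It is *light* if
$$2\alpha\int_0^z\min\{u,n\}\le z\,u(z)\qquad\text{whenever }u(z)<1.\tag{3}$$

Write $[x]_a^b=\min\{\max\{x,a\},b\}$. Define
$$\Phi_s(\theta)=\int_0^1[u(x)]_\theta^{M_s(\theta)}\,dx,\qquad M_s(\theta)=\begin{cases}n-(n-1)\theta,&s\in\{n-1,n\},\\ n-(n-s)t_{n-1}-(s-1)\theta,&1\le s\le n-2.\end{cases}$$
Here $t_s$ is the smallest $\theta$ with $s\Phi_s(\theta)\ge\alpha n$. It is sought in $[u(1),1]$ for $s\ge n-1$ and in $[t_{n-1},1]$ for $s\le n-2$. If there is no such $\theta$, set $t_s=1$. The *floors* are $\theta_s=\min\{t_1,\dots,t_s\}$. They do not depend on the data.

**Definition 4.2 (Clipped BL algorithm).** Put $u_i=u(p_i)$. Order the p-values, breaking ties arbitrarily, and let $T_s$ index the $s$ largest. Set $b_0=0$ and
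$$b_s=\sum_{i\in T_s}\max\{u_i,\theta_s\},\qquad W=\min\Big\{1,\frac{b_n}n\Big\},\qquad L=\max_{0\le s<n}\frac{nW-b_s}{n-s}.\tag{4}$$
Choose $\ell\ge\theta_{n-1}$ so that the values $v_i=[u_i]_\ell^L$ sum to $nW$. CBL rejects hypothesis $i$ if
$$\Lambda\le\rho_i:=\frac1n\sum_{j=1}^n\min\{v_i,v_j\}.\tag{5}$$

Lemma A.2 shows that $v$ exists and is unique. Given the floors, sorting and cumulative sums evaluate the rule in $O(n\log n)$ operations.

**Theorem 4.3.** *For every profile $u$, the following hold:*

1. *CBL is valid;*
2. *$\rho_i\ge\min\{1,\frac1n\sum_j\min\{u_i,u_j\}\}$ for all $i$ and $p$;*
3. *if $u$ is light, CBL is admissible.*

The proof occupies Appendices A.3–A.5. To improve SBL, put
$$a=\alpha(1-\gamma),\qquad u_0(x)=ax^{-\gamma},\qquad x_0=a^{1/\gamma},\qquad \kappa=\frac{\alpha\gamma(1+\gamma)x_0}{2(1+\log n)},$$
and take
$$u(x)=\begin{cases}u_0(x),&x\ge x_0,\\[2pt] (1-a)u_0(x)+a\big(1+\gamma-\gamma x/x_0\big)+(\kappa/x-1)_+,&x<x_0.\end{cases}\tag{6}$$

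> **Algorithm 1: SAC-CBL**
>
> **Input:** a trained SAC network, calibration and testing sets, and parameters $\alpha,\gamma$.
>
> 1. Compute the floors of the profile (6).
> 2. Compute the p-values (1).
> 3. Compute $W$, $L$, $v$ and $\rho$ as in Definition 4.2.
> 4. Draw $\Lambda$ uniformly from $(0,1)$.
>
> **Output:** flag $X_i$ as anomalous if $\Lambda\le\rho_i$.

Our main result compares this algorithm with SBL run with the same $\Lambda$.

**Theorem 4.4.** *Let $n\ge2$, $\alpha\in(0,1)$, and $\gamma,\delta>0$ with $\gamma+\delta\le1$. CBL with the profile (6) has the following properties.*

1. *$\mathrm{FDR}_{CBL}\le\alpha$ under arbitrary dependence.*
2. *For every $p$ and $\Lambda$,*
$$\mathcal R_{SBL}\cup\mathcal R_{BH(\kappa)}\subseteq\mathcal R_{CBL}.$$
3. *If $p_i<\max_jp_j$ and $\mathbb P_p(i\in\mathcal R_{SBL})<1$, then*
$$\mathbb P_p(i\in\mathcal R_{CBL})>\mathbb P_p(i\in\mathcal R_{SBL}).$$
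4. *If $\gamma\le1-2\alpha$, then CBL is admissible.*

**Theorem 4.5.** *In the setting of Theorem 4.4, $\mathrm{FPR}_{CBL}\le\mathrm{FPR}_{SBL}$ always holds. At any input where some anomaly satisfies the conditions of item 3, the inequality is strict with positive probability. In the sparse model with $r>\beta$,*
$$\mathrm{FPR}_{CBL}\to0\quad\text{in probability.}$$

Both proofs are in Appendix A.6. For $\beta<r<\beta/\gamma$, CBL thus detects almost all anomalies, while the rules in case 2 of Theorem 3.2 detect an expected fraction of at most $\alpha+o(1)$.

The level $\kappa$ is small. The next result shows that containing SBL forces this.

**Theorem 4.6.** *Let $\delta=1-\gamma$. Suppose that for each $n$ some valid rule contains both SBL and $\mathrm{BH}(\kappa_n)$, where $\kappa_n\in(0,1]$. Then*
$$\limsup_{n\to\infty}\frac{\kappa_n}{\kappa}\le\frac{2}{(1+\gamma)(1-\alpha)^2}.$$

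The proof is in Appendix A.7. For $\alpha=0.05$ and $\gamma=1/2$, the bound is below $1.48$.

## 5 Conclusion

CBL keeps the FDR guarantee and all the rejections of SBL, and moves its detection boundary to the optimal value $r=\beta$. For $\gamma\le1-2\alpha$, no further uniform improvement is possible.

We have not proved admissibility for $\gamma>1-2\alpha$, although the other conclusions hold there. Admissibility refers to arbitrary p-values, so extra knowledge, such as a fixed p-value grid or independent testing examples, may allow more rejections (Bates et al., 2023; Goeman, 2026). We do not claim that CBL contains RC-eBH; for $\delta=1-\gamma$ and large $n$, Theorem 3.3 rules this out. The procedure of Benjamini and Yekutieli (2001) also reaches $r=\beta$, but it does not contain SBL. Finally, the boundary gain is asymptotic, and we report no experiments.

## A Proofs

### A.1 Proof of Theorem 3.2

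Choose $r'>r$ with $r'<\beta$ in case 1 and $\gamma r'<\beta$ in case 2. By Markov's inequality, there are integers $j=o(n_1)$ such that the event
$$G=\{\text{at most }j\text{ anomalous p-values are below }n^{-r'}\}$$
has probability tending to one.

Define a new input $p'$. On $G$, put the $j$ smallest anomalous p-values in positions $1,\dots,j$. Put all other p-values, in uniformly random order, in $S=\{j+1,\dots,n\}$. Off $G$, set $p'=(1,\dots,1)$. By symmetry, the conditional law of $|\mathcal R|$ on $G$ is unchanged.

In case 1, for $i\in S$ and $t<1$,
$$\mathbb P(p_i'\le t)\le\frac{nt+n_1\mathbf 1\{t\ge n^{-r'}\}}{n-j}\le c_nt,\qquad c_n=\frac{n+n_1n^{r'}}{n-j}.$$
In case 2, for $i\in S$,
$$\mathbb E\,\delta (p_i')^{-\gamma}\le c_n,\qquad c_n=\frac{n+n_1n^{\gamma r'}}{n-j}.$$
In both cases $c_n\ge1$ and $c_n\to1$. Use this input with probability $1/c_n$. Otherwise, use p-values all equal to one in case 1, and e-values all equal to zero in case 2. The mixture is a legitimate input with null set $S$, so
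$$\mathbb E\,\mathrm{FDP}_S(\mathcal R(p'))\le\alpha c_n.$$

If $|\mathcal R|\ge\varepsilon n_1$, then $\mathrm{FDP}_S(\mathcal R)\ge1-j/(\varepsilon n_1)$. Hence $\limsup_n\mathbb P(|\mathcal R(p)|\ge\varepsilon n_1)\le\alpha$. On the complementary event, $\mathrm{FPR}\ge1-\varepsilon$. Let $\varepsilon\downarrow0$. ∎

### A.2 Proof of Theorem 3.3

Put $x=n^{-r}$ and $q=xn/(2n_1)$, and take $n$ large enough that $q\le1/2$. Let $P_1$ be the law of the given p-values after a uniform permutation. Let $P_2$ be the law of a uniform permutation of
$$\min\{1,\ x+(i-V)/n\},\qquad i\in[n],$$
where $V$ is uniform on $(0,1)$. Under $qP_1+(1-q)P_2$, for every $i$ and $t<1$,
$$\mathbb P(p_i\le t)\le qt+\tfrac x2\mathbf 1\{t\ge x\}+(1-q)(t-x)_+\le t.$$
All hypotheses may therefore be regarded as null under this mixture.

Since $\delta=1-\gamma$, we have $\alpha e_i=u_0(p_i)$. Under $P_2$ and for large $n$,
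$$\frac1n\sum_iu_0(p_i)\le \frac{u_0(x)}n+\alpha\le1.$$
This average has mean at least $\int_x^1u_0=\alpha(1-x^{1-\gamma})$. Validity and (2) give
$$\alpha\ge qP_1(\mathcal R\ne\emptyset)+(1-q)\alpha(1-x^{1-\gamma}).$$
Thus $P_1(\mathcal R\ne\emptyset)\le\alpha+2\alpha n^{\gamma r}n_1/n\to\alpha$. By symmetry the same bound holds before the permutation. An empty rejection set has FPR one. ∎

### A.3 Proof of Theorem 4.3, items 1 and 2

For $s\in[n]$, put
$$B_s=n-(n-s)\theta_{n-1},\qquad f_s=[u]_{\theta_s}^{B_s-(s-1)\theta_s}.$$

**Lemma A.1.** *We have $u(1)<\theta_n\le\dots\le\theta_1\le1$, and $s\theta_s\le s\int_0^1f_s=s\Phi_s(\theta_s)\le\alpha n$. If $\alpha<1/2$, then $\theta_s=t_s$ for every $s$.*

*Proof.* Each $\Phi_s$ is continuous. Since $M_s(\theta)\ge1\ge\theta$, we have $\Phi_s(\theta)\ge\theta$. Also $\Phi_n=\Phi_{n-1}$ and $\Phi_n(u(1))<\alpha$. Hence $u(1)<t_n\le t_{n-1}$ and
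$$(n-1)t_{n-1}\le(n-1)\Phi_{n-1}(t_{n-1})\le\alpha n.$$
For $s\le n-2$, we have $s\Phi_s(t_{n-1})=s\Phi_{n-1}(t_{n-1})<\alpha n$. So each search starts strictly below its target, and $\theta_s$ lies between the starting point and $t_s$. Since $\theta_{n-1}=t_{n-1}$, we have $M_s(\theta_s)=B_s-(s-1)\theta_s$. This proves the first assertion.

Now let $\alpha<1/2$. It remains to prove $t_s\ge t_{s+1}$ for $s\le n-3$. Take $\theta\in[t_{n-1},t_{s+1})$, put $M=M_{s+1}(\theta)$, and let $q$ be the length of $\{u>M\}$. From $\Phi_{s+1}(\theta)\ge\theta+q(M-\theta)$ we obtain
$$(s+1)q(M-\theta)<\alpha n-(s+1)\theta<(1-\alpha)n-(s+1)\theta\le M-\theta.$$
Thus $sq<1$. Since $0\le M_s(\theta)-M\le\theta$,
$$s\Phi_s(\theta)\le s\Phi_{s+1}(\theta)+sq\theta\le(s+1)\Phi_{s+1}(\theta)<\alpha n.$$
Hence $t_s\ge t_{s+1}$. ∎

**Lemma A.2.** *The vector $v$ exists and is unique. For every $S$ of size $s\ge1$,*
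$$n\,\mathbb E_p\mathrm{FDP}_S(\mathcal R_{CBL})=\sum_{i\in S}v_i\le\sum_{i\in S}f_s(p_i).\tag{7}$$

*Proof. Existence.* Let $s^*$ attain the maximum in (4). At $\ell=\theta_{n-1}$, the clipped values sum to at most $b_{s^*}+(n-s^*)L=nW$. For $\ell\ge L$, they sum to $nL\ge nW$. Each is continuous and nondecreasing in $\ell$, so $v$ exists and is unique.

*The equality.* Relabel so that $v_1\ge\dots\ge v_n$, and set $v_{n+1}=\rho_{n+1}=0$. Then $\rho_1=W\le1$. The rule rejects exactly $\{1,\dots,k\}$ with probability $\rho_k-\rho_{k+1}=k(v_k-v_{k+1})/n$. Therefore
$$\mathbb E_p\mathrm{FDP}_{\{i\}}=\sum_{k\ge i}\frac{v_k-v_{k+1}}n=\frac{v_i}n.$$

*The inequality.* We first show that $\sum_{T_s}v_i\le b_s$. For $s=n$, this is $nW\le b_n$. The indices with $v_i<L$ form a set $T_\sigma$. If $\sigma\le s<n$, then $\sum_{T_s}v_i=nW-(n-s)L\le b_s$ by (4). If $s<\sigma$, the inequality already proved for $\sigma$ reads
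$$\sum_{T_\sigma}\max\{u_i,\ell\}\le\sum_{T_\sigma}\max\{u_i,\theta_\sigma\}.$$
The termwise differences all have the same sign, so $v_i\le\max\{u_i,\theta_\sigma\}\le\max\{u_i,\theta_s\}$ on $T_\sigma$. This proves the claim.

Next, $\sum_Sv_i\le\sum_S\max\{u_i,\theta_s\}$ for every $S$ of size $s$. If $\ell\le\theta_s$, this holds term by term. Otherwise $x\mapsto[x]_\ell^L-\max\{x,\theta_s\}$ is nonincreasing, so the worst set is $T_s$, which was just treated.

We also have $\sum_Sv_i\le B_s$. If $L\ge\theta_{n-1}$, this follows because every $v_i\ge\theta_{n-1}$ and their total is at most $n$. Otherwise every $v_i\le1$, and $s\le B_s$.

If some $i\in S$ has $u_i\ge B_s-(s-1)\theta_s$, then $\sum_Sf_s(p_i)\ge B_s$. If none does, then $\sum_Sf_s(p_i)=\sum_S\max\{u_i,\theta_s\}$. In either case (7) holds. ∎

For item 1, take $S=\mathcal H_0$, which we may assume nonempty. Since $f_s$ is nonincreasing, superuniformity and Lemma A.1 give $\mathrm{FDR}\le(s/n)\int_0^1 f_s\le\alpha$.

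For item 2, if $u_i\ge L$, then $v_i=L$ and $\rho_i=W\ge\min\{1,\frac1n\sum_ju_j\}$. If $u_i<L$, then $v_i\ge u_i$, and $v_j\ge\min\{u_j,L\}\ge\min\{u_i,u_j\}$ for every $j$. The bound follows from (5). ∎

### A.4 Two lemmas for admissibility

The first lemma is a form of the duality in Vovk et al. (2022, Proposition 4.1).

**Lemma A.3.** *Let $\mathcal R'$ be symmetric and valid. For each $s\in[n]$ there is a nonincreasing $h_s:(0,1]\to[0,n]$ with $s\int_0^1h_s\le\alpha n$ and*
$$n\,\mathbb E_p\mathrm{FDP}_S(\mathcal R')\le\sum_{i\in S}h_s(p_i)\qquad\text{for all }p\text{ and all }S\text{ with }|S|=s.\tag{8}$$

*Proof.* For $q\in(0,1]^s$, let $\chi(q)$ be the supremum of $\mathbb E_p\mathrm{FDP}_{[s]}(\mathcal R')$ over inputs whose first $s$ coordinates are $q$. This function is symmetric and takes values in $[0,1]$.

Fix a finite set $G\subset(0,1]$ containing $1$. Maximize $\sum_q\mu(q)\chi(q)$ over nonnegative measures $\mu$ on $G^s$ with $\mu(q_i\le t)\le t$ for all $i\le s$ and $t\in G$. Putting the missing mass at $(1,\dots,1)$ gives superuniform marginals. By validity, the maximum is at most $\alpha$.

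Linear programming duality, followed by averaging over permutations, gives numbers $y_t\ge0$ with
$$s\sum_{t\in G}ty_t\le\alpha,\qquad \sum_{i\le s}\sum_{t\in G}y_t\mathbf 1\{q_i\le t\}\ge\chi(q)\quad(q\in G^s).$$
Thus $h(x)=n\min\{1,\sum_ty_t\mathbf 1\{x\le t\}\}$ satisfies the integral bound, and $\sum_ih(q_i)\ge n\chi(q)$ on $G^s$.

The nonincreasing functions $h:(0,1]\to[0,n]$ that satisfy the integral bound form a compact set under pointwise convergence. Indeed, $\int_0^1 h=\sup_JJ^{-1}\sum_{j\le J}h(j/J)$ is lower semicontinuous, and Tychonoff's theorem applies. The constraints indexed by $q$ are closed, and any finitely many can be met. Hence all can be met. ∎

The second lemma uses Theorem 2.4 of Wang and Wang (2011): *if $k\ge2$ and a law on $[0,D]$ has a nonincreasing density and mean $D/k$, then there are $k$ random variables with this law whose sum is $D$ almost surely.*

**Lemma A.4.** *Let $k\ge1$, $\theta>u(1)$ and $B>k\theta$. Put $M=B-(k-1)\theta$ and $f=[u]_\theta^M$, and define $m<z$ by $u(m)=M$ and $u(z)=\theta$. Assume*
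$$\frac1{z-m}\int_m^zu<\frac Bk,\qquad z+(k-1)m\le1.\tag{9}$$
*Let $h$ be bounded and nonincreasing, with $\int_0^1h\le\int_0^1f$ and $h(1)\ge\theta$. Suppose that*
$$\sum_{i=1}^kh(q_i)\ge\min\Big\{B,\sum_{i=1}^ku(q_i)\Big\}\tag{10}$$
*for all $q\in(0,1]^k$ of the following two types:*

- *(I) every $q_i\le z$, and $\sum_iu(q_i)\le B$;*
- *(II) $q_1\le m$, $q_2=\dots=q_k\ge z$, and $\sum_iu(q_i)\ge B$.*

*Then $h\le f$ everywhere.*

*Proof.* Put $d=h-f$. It suffices to show $d=0$ almost everywhere. Indeed, $h$ is nonincreasing and $f$ is continuous, so approaching any point from the left then gives $h\le f$ there.

We have $\int_0^1d\le0$, and $d\ge0$ on $[z,1]$. If $k=1$, then (10) gives $d\ge0$ on $(0,z]$, and we are done. Assume $k\ge2$.

Let $D=M-\theta=B-k\theta$, and put $g(y)=d(u^{-1}(\theta+y))$ for $y\in[0,D]$. The image of Lebesgue measure on $[m,z]$ under $u-\theta$ has a positive bounded density $\varphi$. It is strictly decreasing because $u$ is strictly convex. The first condition in (9) says
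$$\int_0^D(y-D/k)\,\varphi(y)\,dy<0.\tag{11}$$

*Step 1: the middle interval.* Let $\psi$ be a nonincreasing probability density on $[0,D]$ with mean at most $D/k$. Mix it with the uniform density to obtain mean exactly $D/k$. The mixture has a nonincreasing density and is stochastically larger than $\psi$. The Wang–Wang theorem and a quantile transformation therefore give variables $Y_1,\dots,Y_k$, each with density $\psi$, such that $\sum_iY_i\le D$.

The points $u^{-1}(\theta+Y_i)$ form a vector of type (I), so $\sum_ig(Y_i)\ge0$. Taking expectations gives $\int g\psi\ge0$. In particular, $\int_m^zd=\int g\varphi\ge0$.

*Step 2: the two ends.* Bound $\varphi$ above by $\varphi(0+)$ on $(0,D/k)$ and below by $\varphi(D-)$ on $(D/k,D)$. Then (11) gives $(k-1)^2\varphi(D-)<\varphi(0+)$. Equivalently,
$$|u'(m+)|>(k-1)^2|u'(z-)|.$$
Supporting lines at $m$ and $z$ now show that, for $0\le t<m$,
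$$u(m-t)+(k-1)u(z+(k-1)t)\ge M+(k-1)\theta=B.$$
All arguments lie in $(0,1]$ by (9). The corresponding vector is of type (II), so
$$d(m-t)+(k-1)d(z+(k-1)t)\ge0.$$
Integrating over $t$ and using $d\ge0$ on $[z,1]$ gives $\int_0^md+\int_z^1d\ge0$. Together with Step 1 and $\int_0^1 d\le0$, this forces $\int g\varphi=0$.

*Step 3: perturbation.* Fix $c>0$. For small $\varepsilon>0$, both functions $\varphi\pm\varepsilon\min\{\varphi,c\}$ are positive, are nonincreasing, and satisfy (11). Applying Step 1 to their normalizations gives $\int g\min\{\varphi,c\}=0$.

The right derivative in $c$ gives $\int g\mathbf 1\{\varphi>c\}=0$. Taking $c=\varphi(t)$ yields $\int_0^tg=0$ for every $t\in(0,D)$. Thus $d=0$ almost everywhere on $[m,z]$. Monotonicity then gives $h\ge M$ on $(0,m]$. So $d\ge0$ almost everywhere, and $\int_0^1d\le0$ completes the proof. ∎

### A.5 Proof of Theorem 4.3, item 3

Let $u$ be light. Condition (3) at $z=1$ implies $\alpha<1/2$. Lemma A.1 gives $\theta_s=t_s$ and $\theta_n\le\theta_{n-1}\le2\alpha<1$.

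Write $\mathcal R$ for CBL. Let $\mathcal R'$ be valid, with $\rho_i':=\mathbb P_p(i\in\mathcal R')\ge\rho_i$ everywhere. Averaging $\mathcal R'$ over permutations of the coordinates preserves both properties, and equality for the average implies equality for $\mathcal R'$. We may therefore assume that $\mathcal R'$ is symmetric. Let $h_s$ be given by Lemma A.3.

The main task is to prove $h_s\le f_s$ whenever $\theta_s<1$. We first show how these inequalities determine $\mathcal R'$.

**Step 1: a tight constraint determines the rule.** *Fix $p$, and let $s$ attain the maximum in (4). Suppose $h_n\le f_n$ and, if $s\ge1$, also $h_s\le f_s$. Then $\mathcal R'$ and $\mathcal R$ have the same law at $p$.*

By (8) with $S=[n]$, we have $\mathbb P_p(\mathcal R'\ne\emptyset)\le W$. By (7),
$$nW=\sum_iv_i\le b_s+(n-s)L=nW.$$
Hence $\sum_{T_s}v_i=b_s$, and every $i\notin T_s$ has $v_i=L$ and $\rho_i=W$. Consequently, both rules are nonempty with probability $W$, and both almost surely contain $[n]\setminus T_s$ when nonempty.

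Let $K=|\mathcal R|$ and $K'=|\mathcal R'|$. When $K'\ge1$, we have $\mathrm{FDP}_{T_s}(\mathcal R')=1-(n-s)/K'$, and similarly for $\mathcal R$. Moreover,
$$n\,\mathbb E_p\mathrm{FDP}_{T_s}(\mathcal R')\le b_s=n\,\mathbb E_p\mathrm{FDP}_{T_s}(\mathcal R).$$
It follows that
$$\mathbb E_p[1/K';K'\ge1]\ge\mathbb E_p[1/K;K\ge1].\tag{12}$$

Put $A_j=[n]\setminus T_{n-j}$, so that $|A_j|=j$. We have $(j-K')_+\le j-|\mathcal R'\cap A_j|$, with equality exactly when one of $\mathcal R'$ and $A_j$ contains the other. Every nonempty value of $\mathcal R$ is one of the nested sets $A_j$. Therefore
$$\mathbb E_p[(j-K')_+;K'\ge1]\le jW-\sum_{A_j}\rho_i'\le jW-\sum_{A_j}\rho_i=\mathbb E_p[(j-K)_+;K\ge1].\tag{13}$$

Since $1/k$ is strictly decreasing and strictly convex, there are $c_j>0$ with
$$\frac1k=\frac1n+\sum_{j=2}^nc_j(j-k)_+\qquad(k\in[n]).$$
Thus (12) forces equality throughout (13) for each $j\ge2$. The case $j=n$ gives $\rho'=\rho$. Equality also shows that a nonempty $\mathcal R'$, which contains $A_1$, is almost surely one of the $A_j$. Its law is then determined by $\rho'$, which proves the claim.

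**Step 2: evaluating CBL at particular inputs.** Let $1\le s<n$ and $L'=(nW-b_s)/(n-s)$. Suppose that
$$\max\{u_i,\theta_s\}\le L'\ \ (i\in T_s),\qquad u_i\ge L'\ \ (i\notin T_s),\qquad b_t\ge nW\ \ (s<t<n).\tag{14}$$
*Then $s$ attains the maximum in (4), and $v_i=\max\{u_i,\theta_s\}$ on $T_s$.*

For $t<s$, monotonicity of the floors gives $b_s-b_t\le(s-t)L'$, so $nW-b_t\le(n-t)L'$. For $s<t<n$, the ratio in (4) is nonpositive. Hence $L=L'$, and $\ell=\theta_s$ gives the required total.

**Step 3: preparing Lemma A.4.** Fix $s$ with $\theta_s<1$. Take $\theta=\theta_s$ and
$$(k,B)=(n,n)\ \text{ if }s\ge n-1,\qquad (k,B)=(s,B_s)\ \text{ if }s\le n-2.$$
In both cases $B\ge k>k\theta$, and the function $f$ of Lemma A.4 is $f_s$.

Since $\theta_s=t_s<1$ is a first crossing from below, we have $\int f_s=\alpha n/s\ge\int h_s$ and $\Phi_s'(\theta_s)\ge0$. Differentiating under the integral gives $\Phi_s'(\theta_s)=1-z-(k-1)m$. This proves the second condition in (9).

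For the first condition, $M\le n$ and (3) give
$$\frac1{z-m}\int_m^zu<\frac1z\int_0^z\min\{u,n\}\le\frac{\theta_s}{2\alpha}\le\frac Bk.$$
When $s\ge n-1$, the last step uses $\theta_s\le2\alpha$. Otherwise it uses $s\theta_s\le\alpha n$ and $B_s\ge(1-\alpha)n\ge n/2$.

Next we check $h_s(1)\ge\theta_s$. At every input, (8) gives
$$\sum_{i=1}^nh_n(p_i)\ge n\,\mathbb P_p(\mathcal R'\ne\emptyset)\ge nW.\tag{15}$$
At $p=(1,\dots,1)$ this is $h_n(1)\ge\theta_n$.

For $s<n$, take $s$ coordinates equal to $1$ and the others equal to $u^{-1}(n)$. Then $W=1$, $L'=(n-s\theta_s)/(n-s)\in[1,n]$, and (14) holds. Hence $\rho_i=\theta_s$ on $T_s$. Since $n\,\mathrm{FDP}_{T_s}(\mathcal R')\ge|\mathcal R'\cap T_s|$, inequality (8) gives $h_s(1)\ge\theta_s$.

Only hypothesis (10) remains to be checked.

**Step 4: the sizes $n$ and $n-1$.** Since $nW\ge\min\{n,\sum_iu_i\}$, inequality (15) gives (10) for $h_n$. Next, sum (8) over all sets of size $n-1$ and use
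$$\sum_{j=1}^n\mathrm{FDP}_{[n]\setminus\{j\}}(\mathcal R')=(n-1)\mathbf 1\{\mathcal R'\ne\emptyset\}.$$
This shows that (15) also holds with $h_{n-1}$ in place of $h_n$. Lemma A.4, with $k=n$ in both cases, gives $h_n\le f_n$ and $h_{n-1}\le f_{n-1}$.

**Step 5: smaller sizes.** Let $s\le n-2$ and $\theta_s<1$, and let $q\in(0,1]^s$ be of type (I) or (II). Form $p$ by appending $n-s$ coordinates equal to $u^{-1}(\theta_{n-1})$. Break ties so that these coordinates lie in $T_{n-1}$. We verify (14) at index $n-1$, where its third condition is vacuous.

- In type (I), all $u_i\ge\theta_{n-1}$ and $\sum_iu_i\le n$. Hence $nW=\sum_iu_i$ and $L'=\max_iu_i$.
- In type (II), $\sum_iu_i\ge n$, so $W=1$. Every term of $b_{n-1}$ is at most $\theta_s<1$, and $u(q_1)+b_{n-1}\ge n$. Hence $1\le L'\le u(q_1)$.

In both cases, Step 2 shows that $n-1$ attains the maximum in (4) and that each appended coordinate has $v_i=\theta_{n-1}$. By Steps 1 and 4, $\mathcal R'$ has the same law as $\mathcal R$ at $p$. Then (8) and (7) give
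$$\sum_{i\le s}h_s(q_i)\ge\sum_{i\le s}v_i=nW-(n-s)\theta_{n-1}=\min\Big\{B_s,\sum_{i\le s}u(q_i)\Big\}.$$
This is (10), so Lemma A.4 gives $h_s\le f_s$.

**Step 6: conclusion.** Fix any $p$ and a maximizer $s$ in (4). If $s\ge1$ and $\theta_s=1$, then $b_s\ge s\ge sW$, so $0$ is also a maximizer. We may thus assume $s=0$ or $\theta_s<1$. Step 1 applies and gives $\rho'=\rho$ at $p$. ∎

### A.6 Proofs of Theorems 4.4 and 4.5

*Items 1 and 4.* Let $\tilde u_0$ equal $u_0$ on $[x_0,1]$, and equal its tangent line $1+\gamma-\gamma x/x_0$ on $(0,x_0)$. This function is convex and decreasing. Since $\kappa<x_0$,
$$u(x)=(1-a)u_0(x)+a\tilde u_0(x)+(\kappa/x-1)_+.$$
So $u$ is continuous, strictly decreasing and strictly convex, with $u(0+)=\infty$. Direct integration gives
$$a\int_0^{x_0}(u_0-\tilde u_0)=\kappa(1+\log n),\qquad \int_0^1\min\{(\kappa/x-1)_+,n\}\,dx=\kappa\log(n+1).$$
The first quantity is larger. Hence, for $z\ge x_0$,
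$$\int_0^z\min\{u,n\}<\int_0^zu_0=\frac{z\,u(z)}{1-\gamma}.$$
At $z=1$ the right side is $\alpha$, so $u$ is a profile. Since $u(z)<1$ exactly when $z>x_0$, the profile is light if $2\alpha\le1-\gamma$. Theorem 4.3 gives items 1 and 4.

*Items 2 and 3.* Fix $i$ and an index $k$ with $p_i\le p_{(k)}$, and put $y=(k/n)u_0(p_{(k)})$. Since $u\ge a$,
$$\frac1n\sum_j\min\{u_i,u_j\}\ge\frac kn u(p_{(k)})+\frac{n-k}n a.\tag{16}$$
If $p_{(k)}\ge x_0$, the right side equals $y+(1-k/n)a$. Otherwise $u(p_{(k)})\ge a+(1-a)u_0(p_{(k)})$, and the right side is at least $a+(1-a)y$. By item 2 of Theorem 4.3, $\rho_i\ge\min\{1,y\}$ in both cases. Since $\alpha\delta\le a$, SBL rejects $i$ only if $\Lambda\le y$ for some such $k$. Thus CBL contains SBL.

If $y<1$, these bounds give $\rho_i>y$, except possibly when $k=n$ and $p_{(n)}\ge x_0$. In that case the term $j=i$ makes (16) strict whenever $p_i<p_{(n)}$. If $y\ge1$, then $\rho_i=1$. This proves item 3.

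For $x\le\kappa$, we have $u(x)\ge1+(\kappa/x-1)=\kappa/x$. So $p_{(k)}\le\kappa k/n$ implies $u(p_{(k)})\ge n/k$, and (16) gives $\rho_i=1$. Thus CBL contains $\mathrm{BH}(\kappa)$, which completes the proof of Theorem 4.4.

*Theorem 4.5.* The finite-sample statements follow from items 2 and 3. For the limit, choose $r'\in(\beta,r)$ and let $k$ count the p-values that are at most $n^{-r'}$. With probability tending to one, $k\ge n_1/2$. On this event, for large $n$,
$$p_{(k)}\le n^{-r'}\le\kappa k/n.$$
CBL then rejects all these p-values. Its FPR is at most the fraction of anomalies with $p_i>n^{-r'}$, which tends to zero in probability. ∎

### A.7 Proof of Theorem 4.6

Symmetrize the rule and take $h=h_n$ from Lemma A.3. Then $\int_0^1h\le\alpha$ and $\sum_ih(p_i)\ge n\,\mathbb P_p(\mathcal R\ne\emptyset)$. Put $b=h(1)\le\alpha$. Constant inputs give $h\ge\min\{1,u_0\}$.

Consider an input with $k$ coordinates equal to $x$ and the rest equal to $1$. If $x\le\kappa_nk/n$ or $ku_0(x)\ge n$, a rejection is certain. Hence
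$$h(x)\ge b+(1-b)n/k.\tag{17}$$
Using the first condition for $k=1,\dots,n$ gives
$$\int_0^{\kappa_n}h\ge(1-\alpha)\kappa_n\log n.$$
In particular, $\kappa_n\to0$.

For $x\le x_0$, use (17) with $k=\lceil n/u_0(x)\rceil$, so that $n/k\ge nu_0(x)/(n+u_0(x))$. Put $\eta=\gamma x_0/(1-\gamma)$. Dominated convergence gives
$$\int_{\kappa_n}^{x_0}h\ge bx_0+(1-b)\frac{x_0}{1-\gamma}-o(1)=\int_0^{x_0}u_0-b\eta-o(1).$$

We have $x_0+\eta=x_0/(1-\gamma)\le\alpha<1$. Use $h\ge u_0$ on $[x_0,1-\eta]$ and $h\ge b$ on $[1-\eta,1]$. Adding the four bounds and using $\int_0^1u_0=\alpha$ yields
$$(1-\alpha)\kappa_n\log n\le\int_{1-\eta}^1u_0+o(1)\le\frac{\alpha\gamma x_0}{1-\alpha}+o(1).$$
Since $\kappa\log n\to\alpha\gamma(1+\gamma)x_0/2$, the result follows. ∎
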